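# Are Universal Kernels Universal for Selective Sampling?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selective samplers based on regularized least squares (RLS) have regret guarantees when the conditional mean of the label lies in their RKHS. It has been suggested that, with a universal kernel, continuity of this mean is enough. We show that it is not, and determine how much smoothness is needed. With the Gaussian kernel in $d$ dimensions, the BBQ sampler has sublinear regret on every instance sequence and every $C^s$ mean if and only if $s>(d+1)/2$. The margin-based sampler DGS-Mod fails even on a $C^\infty$ mean. We also give a variant of BBQ that handles every continuous mean with almost the same worst-case number of queries.

## 1. Introduction

A selective sampler predicts the binary labels of a stream of instances, and sees a label only if it asks for it. Orabona & Cesa-Bianchi (2011) analyze two samplers built on RLS. BBQ (Cesa-Bianchi et al., 2009) queries when the variance of its estimate exceeds roughly $t^{-\kappa}$. DGS-Mod, derived from the algorithm of Dekel et al. (2010), queries when this variance is large compared to the squared margin. The guarantees hold on arbitrary instance sequences, provided the *label function* $g(x)=\mathbb E[Y\mid x]$ belongs to the RKHS.

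Since neither algorithm needs to know the norm of $g$, Orabona and Cesa-Bianchi argue informally that a universal kernel reduces this assumption to continuity of $g$. We ask whether the algorithms do learn all continuous label functions, and if not, how smooth $g$ must be.

Density of the RKHS does not settle the question, because RLS can amplify approximation error. Divergence of kernel interpolation on bad designs (Vazquez & Bect, 2009) does not settle it either, because a sampler has two defenses. It skips redundant instances, so the adversary cannot choose the design. It also queries where its variance is large, so a lasting error must be a confident one.

We answer the question for the Gaussian kernel. In particular:

1. BBQ has sublinear regret on all of $C^s$ exactly when $s>(d+1)/2$. In every dimension it has linear regret for some continuously differentiable $g\ge 1/2$, whose Bayes classifier is constant.

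2. The worst-case bias of BBQ over the unit ball of $C^s$, on rounds with no query, has exact order $(\ln t)^{(d+1)/2-s}(\ln\ln t)^{s-d/2}$.

3. No finite order of smoothness protects DGS-Mod. It has linear regret for some $C^\infty$ label function.

4. Capping the $\ell_1$ norm of the RLS weights repairs BBQ. For every continuous $g$ and every $\varepsilon>0$, the regret on instances of margin at least $\varepsilon$ is then bounded independently of the horizon $T$. The worst-case number of queries grows by a factor $O((\ln\ln T)^{d+1})$.

The closest earlier work concerns misspecified bandits. Lattimore et al. (2020) and Bogunovic & Krause (2021) bound the amplification of uniform approximation error by the square root of the dimension or of the log-determinant. Our upper bound for BBQ uses their argument. Maran & Szepesvári (2026) reduce the amplification to polylogarithmic factors under spectral assumptions, and construct a special kernel for which square-root amplification occurs. They also point out that vanishing approximation error need not give vanishing regret.

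For the Gaussian kernel the log-determinant is itself polylogarithmic, so results up to logarithms cannot decide our question. We show that BBQ attains the square-root bound up to a constant, even on smooth perturbations. At the critical smoothness, the answer depends on a factor $\sqrt{\ln\ln t}$.

## 2. Preliminaries

The instances $x_1,x_2,\ldots\in X=[-1,1]^d$ form an arbitrary fixed sequence. The labels $Y_t\in\{-1,+1\}$ are independent with means $\Delta_t=g(x_t)$. The sampler predicts $\hat y_t=\operatorname{sgn}(\widehat\Delta_t)\in\{-1,+1\}$, and $Z_t$ indicates whether it then queries $Y_t$. We write $N_T=\sum_{t\le T}Z_t$ and $T_\varepsilon=|\{t\le T:|\Delta_t|<\varepsilon\}|$. The regret against the Bayes classifier is
$$R_T=\sum_{t=1}^T|\Delta_t|\,\mathbb P(\hat y_t\Delta_t<0).$$
A sampler is *consistent* on $g$ if $R_T=o(T)$ on every sequence.

The Banach space $C^s$ consists of the functions on $X$ with $\lfloor s\rfloor$ continuous derivatives, those of top order being $(s-\lfloor s\rfloor)$-Hölder. Constants $c,C>0$ may depend on $d$, $s$ and the parameters of the algorithm. We identify a scalar $a$ with the point $(a,0,\ldots,0)$, and write $x^{(1)}$ for the first coordinate of $x$.

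**The kernel.** We use $\langle\phi(x),\phi(x')\rangle=e^{-|x-x'|^2/2}$. Let $\omega(x)=e^{-|x|^2/2}$. The RKHS $\mathcal H$ consists of the functions $f=\omega F$ with $F=\sum_\mu c_\mu x^\mu$ and $\|f\|^2=\sum_\mu\mu!\,c_\mu^2<\infty$ (Steinwart et al., 2006). It is dense in $C^0$. The following facts are immediate from this description and Cauchy–Schwarz.

- **(G1)** $|F(z)|\le\|f\|e^{|z|^2/2}$ on $\mathbb C^d$. In particular, $|f|\le\|f\|$ on $X$.
- **(G2)** On $X$, the Taylor polynomial of degree $\nu$ is within $\|f\|\sqrt{\tau_\nu}$ of $F$, where $\tau_\nu=\sum_{j>\nu}d^j/j!=\nu^{-(1+o(1))\nu}$.
- **(G3)** If $P$ is a polynomial of degree $\nu$, then $\|\omega P\|\le\sqrt{\nu!}\,|P|_1$. Here $|P|_1$ is the sum of the absolute values of the coefficients, which is submultiplicative.

**RLS.** Let $x_i'$ and $Y_i'$ be the instances and labels queried before round $t$. Set $A_t=I+\sum_i\phi(x_i')\otimes\phi(x_i')$ and $\|f\|_t^2=\|f\|^2+\sum_if(x_i')^2$. The variance $v_t(x)=\langle\phi(x),A_t^{-1}\phi(x)\rangle$ satisfies
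$$v_t(x)=\max_{\|f\|_t\le1}f(x)^2=\min_qV_x(q),\qquad V_x(q)=\Big\|\phi(x)-\sum_iq_i\phi(x_i')\Big\|^2+\|q\|_2^2 .\tag{1}$$
The RLS margin is $\sum_iq_iY_i'$ for the minimizing $q$. The quantity $1/v_t(x)$ is at least 1, never decreases, and grows by exactly 1 when $x$ is queried. We let $r_t=v_t(x_t)/(1+v_t(x_t))$.

For every $q$ and every $f\in\mathcal H$,
$$\Big|\sum_iq_ig(x_i')-g(x)\Big|\le(1+\|q\|_1)\|g-f\|_\infty+\|f\|\sqrt{V_x(q)} .\tag{2}$$
If the queries and $q$ do not depend on the labels, the noise $\sum_iq_i(Y_i'-g(x_i'))$ is sub-Gaussian with variance proxy $V_x(q)$.

Both of our lower bounds use the following lemma.

**Lemma 1.** *Let $a_1,\ldots,a_m\in[-1,1]$ be distinct, with $m\ge4$ and $|\sum_ja_j|\le1$. Let $W(y)=\prod_j(y-a_j)$, and let $L_j$ be the Lagrange basis polynomials. Then:*

1. *The function $\omega(x)W(x^{(1)})$ has norm at most $e\sqrt{m!}$.*
2. *For $f=\omega F\in\mathcal H$ and $y\in[-1,1]$,*
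$$\Big|F(y)-\sum_jL_j(y)F(a_j)\Big|\le C\,\frac{m^{1/4}|W(y)|}{\sqrt{m!}}\,\|f\| .$$

*Proof.* The squared norm in part 1 equals $\pi^{-1}\int_{\mathbb C}|W(z)|^2e^{-|z|^2}$. By the AM–GM inequality,
$$|W(z)|^2\le(|z|^2+2|z|/m+1)^m\le e(|z|^2+1)^m.$$
Part 1 follows from $\int_0^\infty(u+1)^me^{-u}du\le e\,m!$.

By Hermite's formula, the difference in part 2 is
$$\frac{W(y)}{2\pi i}\oint_{|z|=\sqrt m}\frac{F(z)\,dz}{(z-y)W(z)} .$$
On this circle, $\ln|\prod_j(1-a_j/z)|\ge-|\sum_ja_j|/\sqrt m-\sum_ja_j^2/m\ge-2$. By (G1), the difference is at most $C|W(y)|(e/m)^{m/2}\|f\|$. Stirling's formula concludes the proof. □

## 3. A smoothness threshold for BBQ

BBQ predicts with the RLS margin and queries when $r_t>t^{-\kappa}$, that is, when
$$1/v_t(x_t)<t^\kappa-1.\tag{3}$$
Its queries do not depend on the labels. Hence its bias $B_t(g)=\sum_iq_ig(x_i')-g(x_t)$ is a linear functional of $g$ determined by the instance sequence. Let $\|B_t\|_s$ be the norm of this functional on $C^s$, and let
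$$E_s(t)=(\ln t)^{(d+1)/2-s}\,(\ln\ln t)^{s-d/2}.$$

**Theorem 1.** *Run BBQ with any $\kappa\in(0,1)$, and let $s\ge0$.*

1. *On every sequence, $\|B_t\|_s\le CE_s(t)$ at every round $t\ge C$ with no query.*
2. *On some sequence, $\|B_t\|_s\ge cE_s(t)$ at infinitely many rounds with no query.*
3. *If $s>(d+1)/2$, then BBQ is consistent on every label function in $C^s$. If $s\le(d+1)/2$, then there are a $g\in C^s$ with values in $[1/2,1]$ and a sequence on which $\limsup_TR_T/T\ge1/2$.*

*Proof of part 1.* Let $n_t=\ln t/\ln\ln t$. Truncate the expansion $\omega(x)\omega(x')\sum_j(x^\top x')^j/j!$ of the kernel at degree $\nu=\lceil2n_t\rceil$. This splits the Gram matrix into two positive semidefinite parts, one of rank $O(n_t^d)$ and one of trace at most $t\tau_\nu\le1$. Hence $\ln|A_t|\le Cn_t^d\ln t=CE_0(t)^2$.

We have $N_{t-1}\le t^\kappa\ln|A_t|$ (Orabona & Cesa-Bianchi, 2011, Theorem 1). If there is no query, then $v_t(x_t)\le2t^{-\kappa}$, and so
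$$\|q\|_1\le\sqrt{N_{t-1}v_t(x_t)}\le CE_0(t).\tag{4}$$

Let $\|g\|_{C^s}\le1$ and now take $\nu=\lfloor\kappa n_t/4\rfloor$. By Jackson's theorem, some polynomial $P$ of degree at most $\nu$ is within $C\nu^{-s}$ of $g/\omega$ on $X$. Expanding $P$ in Chebyshev polynomials gives $|P|_1\le C^\nu$, so $\|\omega P\|\le\nu^\nu\le t^{\kappa/4}$ by (G3). Then (2) bounds the bias by $CE_0(t)n_t^{-s}+2t^{-\kappa/4}=O(E_s(t))$. □

For the lower bound we use about $2n$ interpolation nodes, placed so that extrapolating to the origin puts large weights on a few well-separated nodes. Large weights would normally produce a large variance and trigger a query. We prevent this by making BBQ query about $n^{d+1}\ln n$ times its usual number of labels very close to those nodes.

**Lemma 2.** *Fix an integer $k\ge3$ and any initial segment of $t_0$ instances. Let $G=n^{(d+1)/2}\sqrt{\ln n}$. For all large $n$, the segment extends to a sequence of length $kt_*$, with $\ln t_*\asymp n\ln n$, such that for $2t_*<t\le kt_*$ the instance is the origin, BBQ does not query, and*
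$$\|B_t\|_s\ge c\,k^{-1/2}\,G\,n^{-s}.$$
*The constant $c$ does not depend on $k$ or on the segment.*

*Proof.* All limits are as $n\to\infty$ with $k$ and $t_0$ fixed.

**Step 1: the nodes.** Let $K=4(d+1)$ and $\theta=c_0/\sqrt k$, where $c_0$ is a small constant fixed in Step 4. Let $D=\lfloor(\theta G)^{1/K}\rfloor$, so that $D^K\sim\theta G$ and $D=o(n^{1/4})$.

The $m=2n+K$ nodes are the numbers $u/n$, where $u$ is one of $\pm1,\ldots,\pm n$ or one of the extra values $u_j=D+j/(K+1)$ for $1\le j\le K$. All nodes lie in $\eta\mathbb Z$ with $\eta=1/((K+1)n)$. Set $a_1=u_1/n$, and number the others by increasing distance from $a_1$. Lemma 1 applies to the nodes, with or without $a_1$. We claim that
$$|L_1(0)|\asymp D^K,\qquad|L_i(0)|\le CD^Ki^{-K},\qquad|L_1'(y)|\le Cn^{K/4+1}\ \text{ for }|y|\le2n^{-3/4}.\tag{5}$$

The product $\Pi(u)=\prod_{j\le n}(1-u^2/j^2)$ equals $(1+o(1))\sin(\pi u)/(\pi u)$ uniformly for complex $|u|\le3n^{1/4}$. Hence $|\Pi(u_j)|\asymp1/D$, and $\Pi,\Pi'$ are bounded on $[-2n^{1/4},2n^{1/4}]$. The basis polynomial of the extra node $u_j/n$ takes at $u/n$ the value
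$$\frac{\Pi(u)}{\Pi(u_j)}\prod_{j'\ne j}\frac{u-u_{j'}}{u_j-u_{j'}} .$$
This gives (5) for the extra nodes. For an integer $u$, the basis polynomial of $u/n$ has at 0 the absolute value
$$\frac{\binom{2n}{n+u}}{\binom{2n}n}\prod_j\frac{u_j}{|u_j-u|}\le\frac{CD^K}{(1+|u-D|)^K}.$$
The $i$-th node has $1+|u-D|\ge ci$, so (5) follows.

Now choose the integer $t_*$ so that
$$S:=t_*^\kappa\sim\frac{m!\,m^{-3/4}}{W(0)^2}.\tag{6}$$
Since $e^{-Cn}\le|W(0)|\le1$, we have $S=n^{(2+o(1))n}$.

**Step 2: the sequence.** Let $\rho=n^{-2K}$. For $i\le n^{1/4}$, set $b_i=\lfloor c_1n/i\rfloor$ and $J_i=b_i^2/100$, where $c_1$ is a small constant fixed in Step 3. The *cluster* $\mathcal C_i$ consists of the points $(a_i+u,\sigma)$ with
$$u\in\{\rho^2e^{l/J_i}:l\in\mathbb Z,\ 0\le l\le J_i\ln(1/\rho)\},\qquad\sigma\in\tfrac\rho{b_i}\{0,\ldots,b_i-1\}^{d-1}.$$
Thus $\mathcal C_i\subset a_i+[0,\rho]^d$ and $|\mathcal C_i|\ge cG^2i^{-(d+1)}$. The *guards* are the $m$ nodes, together with a grid of mesh $\sqrt\rho/n^3$ in each cube $Q_i=a_i+[0,\sqrt\rho]^d$ for $i\le n^{1/4}$.

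The sequence continues as follows.

- Show $a_1$ until round $t_*$.
- Show the cluster points, by increasing $i$ and then increasing $u$, each $\lceil S\rceil$ times in a row.
- Show each guard $\lceil S\rceil$ times in a row.
- Show the origin until round $kt_*$.

There are $n^{O(1)}$ cluster points and guards, and $\kappa<1$, so the last phase starts before round $2t_*$. Rule (3) has three consequences for the first three phases.

- **(a)** No point is queried more than $2S$ times.
- **(b)** After its repetitions, each guard has $1/v_t\ge S-1$.
- **(c)** A cluster point that arrives with $1/v_t\le S/2$ is queried at least $S/3$ times.

**Step 3: every cluster point arrives with $1/v_t\le S/2$.** Fix $p=(a_i+u,\sigma)\in\mathcal C_i$, and write $b=b_i$ and $J=J_i$. We build a polynomial $P=P_1P_2P_3$ whose three factors equal 1 at $p$.

The first factor is $P_1(x)=\Phi\big(1-(x^{(1)}-a_i)/u\big)$, where
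$$\Phi(\xi)=\prod_{j=1}^{b-1}\Big(1-\frac\xi{\sin^2(\pi j/b)}\Big).$$
This is the Fejér kernel: $\Phi(\sin^2\vartheta)=\big(\sin b\vartheta/(b\sin\vartheta)\big)^2$. Hence $0\le\Phi(\xi)\le1/(b^2\xi)$ on $(0,1]$.

The second factor is the tensor Lagrange polynomial in the last $d-1$ coordinates that equals 1 at $\sigma$ and 0 at the other values of $\sigma$ used by $\mathcal C_i$. For $d=1$ it is constant.

For the third factor, take the shortest block of consecutive points of $\eta\mathbb Z$ containing $a_1,\ldots,a_i$. It has $r+1=O(i)$ points, and $a_i$ is an endpoint. Let $\ell$ be its Lagrange basis polynomial at $a_i$, and set
$$P_3(x)=\big(\ell(x^{(1)})/\ell(p^{(1)})\big)^{8db}.$$
In lattice units $\ell(\xi)=\binom\xi r$, with $a_i$ at $\xi=r$. Therefore $\ell=1+O(r\rho/\eta)$ within distance $\rho$ of $a_i$, and $|\ell|\le2\rho/\eta$ within distance $\rho$ of any other point of the block. So $|P_3|\le2$ on $a_i+[0,\rho]^d$, and $|P_3|\le\rho^{4db}$ on $a_j+[0,\rho]^d$ for $j<i$.

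The polynomial $P$ is a product of $O(ib)=O(c_1n)$ affine factors, each with $|\cdot|_1\le\rho^{-3}$. By (G3), a small enough $c_1=c_1(d)$ ensures $\|\omega P\|^2\le n^n$.

We now sum $P^2$ over the distinct points shown after round $t_0$ and before $p$. The product $P_1P_2$ has fewer than $db$ affine factors, so $|P|\le\rho^{db}$ on the cubes $a_j+[0,\rho]^d$ with $j<i$. Earlier clusters thus contribute $o(1)$. So does the point $a_1$: when $i=1$, it has $|P|\le b^{-2}$.

Within $\mathcal C_i$, only points with the same $\sigma$ contribute. The one that is $l$ steps before $p$ has $\xi=1-e^{-l/J}\ge\frac12\min(l/J,1)$. The total is therefore at most
$$o(1)+\frac{16}{b^4}\sum_{1\le l\le J\ln(1/\rho)}\Big(\frac{J^2}{l^2}+1\Big)\le\frac1{100}.$$
By (1), (G1) and (a),
$$\frac1{v_t(p)}\le\frac{\|\omega P\|_t^2}{\omega(p)^2}\le2\Big((1+t_0)n^n+\frac{2S}{100}\Big)\le\frac S2 .$$

**Step 4: the origin is not queried.** Let $t$ be the first round of the last phase, and let $f=\omega F$ satisfy $\|f\|_t^2\le S$. By (b), $|F|\le4$ at every guard. By (c), $\sum_{p\in\mathcal C_i}f(p)^2\le3$, so some $p\in\mathcal C_i$ has $|F(p)|\le Ci^{(d+1)/2}/G$.

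We transfer this bound from $p$ to $a_i$. By (G2), $F$ is within $\rho$ of a polynomial $\tilde F$ of degree $4n$. Markov's polynomial inequality gives
$$\max_{Q_i}|\nabla\tilde F|\le Cn^2\rho^{-1/2}\max_{Q_i}|\tilde F|.$$
Comparing with the nearest guard yields $\max_{Q_i}|\tilde F|\le5+O(1/n)\max_{Q_i}|\tilde F|$, so this maximum is at most 6. Hence $|F(a_i)-F(p)|=O(n^2\sqrt\rho)=o(1/G)$.

Combining Lemma 1(2) with (5) and (6),
$$|f(0)|\le\frac{CD^K}G\sum_{i\le n^{1/4}}i^{(d+1)/2-K}+CD^K\sum_{i>n^{1/4}}i^{-K}+Cm^{-1/8}\le C\theta+o(1).$$
This is at most $k^{-1/2}$ if $c_0$ is small enough. So $1/v_t(0)\ge kS\ge(kt_*)^\kappa$, and BBQ makes no query in the last phase.

**Step 5: the bias is large.** Let $\psi(x)=\omega(x)L_1(x^{(1)})$. The leading coefficient of $L_1$ has absolute value $a_1|L_1(0)/W(0)|$. By Lemma 1(1) and (6),
$$\|\psi\|\le e\,|L_1(0)|\frac{\sqrt{(m-1)!}}{|W(0)|}=o(G\sqrt S).$$

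Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $[-\frac14,\frac14]$ and supported in $[-\frac12,\frac12]$. Define the bump
$$h(x)=\omega(x)\,\chi\big((x^{(1)}-a_1)/\eta\big).$$
Then $h(0)=0$ and $\|h\|_{C^s}\le Cn^s$. The functions $h$ and $\psi$ agree at all nodes. By (5), they differ by $O(n^{K/4+1}\sqrt\rho)=o(1)$ on the cubes $Q_i$.

Let $q$ be the RLS weights at the origin, so that $V_0(q)\le1/S$. By (4), $\|q\|_1=O(G)$. Treating the initial segment separately,
$$\Big|\sum_iq_ih(x_i')-\psi(0)\Big|\le\frac{\|\psi\|}{\sqrt S}+o(1)\|q\|_1+\sqrt{\frac{t_0}S}\,(1+\|\psi\|)=o(G).$$
Since $|\psi(0)|=|L_1(0)|\ge c\theta G$, we get $|B_t(h)|\ge c\theta G/2$. Dividing by $\|h\|_{C^s}$ proves the lemma. □

*Proof of parts 2 and 3 of Theorem 1.* In Lemma 2 we have $Gn^{-s}\asymp E_s(t)$. Applying the lemma repeatedly with $k=3$ proves part 2.

Let $s>(d+1)/2$. A round with no query contributes at most $\mathbb E|\widehat\Delta_t-\Delta_t|\le|B_t(g)|+\sqrt{v_t(x_t)}$ to the regret, and this tends to 0 by part 1. The other rounds number $N_T=o(T)$. So BBQ is consistent.

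Let $s\le(d+1)/2$, so that $Gn^{-s}\ge\sqrt{\ln n}$. Apply Lemma 2 successively with $k=3,4,\ldots$, taking $n$ so large that the bias functional $B^{(k)}$ of the last phase has norm at least $k$. By the uniform boundedness principle, some $g_0\in C^s$ with $\|g_0\|_\infty\le1/4$ has $B^{(k)}(g_0)\to-\infty$ along a subsequence.

Take $g=3/4+g_0$. Constants belong to every $C^{s'}$, so $B^{(k)}(3/4)\to0$ by part 1. Along the subsequence, the margin at the origin has mean tending to $-\infty$ and variance at most 1. Since $g(0)\ge1/2$, we obtain $R_{kt_*}\ge(\frac12-o(1))(k-2)t_*$. □

The construction also forces $\Omega(SG^2)$ queries by round $2t_*$. So the query bound $O\big(T^\kappa(\ln T)^{d+1}/(\ln\ln T)^d\big)$ for BBQ is attained at infinitely many horizons.

## 4. A smooth counterexample for DGS-Mod

DGS-Mod keeps a hypothesis $\hat f_t\in\mathcal H$ and predicts with $\widehat\Delta_t=\hat f_t(x_t)$. It queries when
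$$\widehat\Delta_t^2\le\beta_tv_t(x_t),\qquad\beta_t=2\alpha\Big(4\sum_{j<t}Z_jr_j+36\ln\frac t\delta\Big)\ln t .$$
After a query it projects $\hat f_t$ onto $\{f:|f(x_t)|\le1\}$ in the norm $\|\cdot\|_t$, obtaining $f'$. It then sets $\hat f_{t+1}=A_{t+1}^{-1}(A_tf'+Y_t\phi(x_t))$.

Unlike BBQ, this algorithm keeps querying wherever $g$ is close to zero, which gives the adversary much more control over the design. We first restart the potential argument of Dekel et al. (2010) at an arbitrary round.

**Lemma 3.** *Suppose $f\in\mathcal H$ satisfies $f(x_t)=g(x_t)$ for $t_0<t<t_1$, and let $\Psi_t=\|\hat f_t-f\|_t^2$. For any $m>1$, with probability at least $1-1/m$,*
$$\Psi_t\le\Psi_{t_0+1}+4\sum_{j<t}Z_jr_j+2\ln m\qquad\text{for all }t_0<t\le t_1 .$$

*Proof.* On a queried round, let $e_t=f'(x_t)-f(x_t)$ and $\xi_t=Y_t-f(x_t)$. Expanding the update gives
$$\Psi_{t+1}=\|f'-f\|_t^2+2\xi_te_t-e_t^2+(Y_t-f'(x_t))^2r_t\le\Psi_t+2\xi_te_t-e_t^2+4r_t .$$
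By Hoeffding's lemma, $\exp\sum_{t_0<j\le t}Z_j(\xi_je_j-e_j^2/2)$ is a supermartingale. Ville's inequality concludes the proof. □

**Theorem 2.** *For every $\alpha>0$ and $\delta\in(0,1)$, there are a $C^\infty$ label function and a sequence on which DGS-Mod has $\limsup_TR_T/T=1$.*

*Proof.* We build stages $k=3,4,\ldots$ on the first axis. Suppose stage $k$ starts after round $t_0$. Let $m$ be large in terms of $k$ and $t_0$, and set
$$\rho=m^{-2},\qquad\beta=m!\,m^{-3/4},\qquad t_*=\big\lceil\exp\sqrt{\beta/(72\alpha)}\,\big\rceil .$$

The *zeros* are the points $\rho(1+j/m)$ for $1\le j<m$. The *anchors* are 45 equally spaced points of $[3\rho,4\rho]$. Let $W_0$ be the monic polynomial whose roots are the zeros, and let $f$ be the multiple of $\omega W_0$ with $f(-1)=-1/2$. By Lemma 1(1), $\|f\|^2\le C(m-1)!=o(\beta)$. At the anchors, $e^{-Cm\ln m}\le|f|\le1$. We arrange below that $g=f$ at the zeros and anchors, while $g(-1)=1$.

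The stage has four phases.

- Show the first zero until round $t_*$.
- Show each anchor $p$ exactly $n_p=\lfloor\beta/(5f(p)^2)\rfloor$ times in a row.
- Show each zero $m^{10m}$ times.
- Show the point $-1$ until round $kt_*$.

The two middle phases take $e^{O(m\ln m)}<t_*$ rounds.

A point queried $N$ times contributes at most $\ln(1+N)$ to $\sum Z_jr_j$. So, as long as the last phase has produced no query,
$$\sum_{j<t}Z_jr_j\le t_0+\ln(1+2t_*)+O(m^2\ln m)=(1+o(1))\ln t_*.$$
Consequently $\beta\le\beta_t\le2\beta$ for $t_*\le t\le kt_*$.

The first $t_0$ labels have finitely many outcomes, so $\Psi_{t_0+1}\le C(t_0)(1+\|f\|^2)=o(\beta)$. By Lemma 3 and (1), with probability at least $1-1/m$,
$$|\widehat\Delta_t-f(x_t)|\le\tfrac12\sqrt{\beta v_t(x_t)}\tag{7}$$
throughout the stage, up to and including the first round of the last phase. Assume this event holds.

In the middle phases, (7) forces a query whenever $4f(x_t)^2\le\beta v_t(x_t)$. Thus every repetition of a zero in the third phase is queried. Each anchor arrives with $1/v_t\le(1+t_0)m^{O(1)}$. To see this, apply (1) to $\omega$ times the polynomial of degree 45 vanishing at the first zero and at the other anchors. Hence all $n_p$ repetitions of each anchor are queried as well.

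Now let $t$ be the first round of the last phase, and let $\|h\|_t\le1$. Some anchor $p$ has $n_ph(p)^2\le1/45$, and so
$$|h(p)/f(p)|\le(\tfrac13+o(1))\beta^{-1/2}.$$
Apply Lemma 1(2) at $y=-1$, taking the zeros and $p$ as nodes. This writes $h(-1)$ as a sum of three contributions.

- The anchor contributes $f(-1)h(p)/f(p)$.
- The zeros contribute at most $2m(2m^3)^mm^{-5m}=o(\beta^{-1/2})$, since the nodes are $m^{-3}$-separated.
- The remainder is $O(m^{1/4}/\sqrt{m!})=o(\beta^{-1/2})$.

Hence $\sqrt{\beta v_t(-1)}\le1/5$. By (7), $\widehat\Delta_t\le-2/5$, while $\beta_tv_t(-1)\le2/25<\widehat\Delta_t^2$. The algorithm predicts $-1$ and does not query. Its state is unchanged, so it does the same until round $kt_*$. This gives $R_{kt_*}\ge(1-1/m)(k-2)t_*$.

It remains to define $g$, which depends only on $y=x^{(1)}$. Let $g_0$ be smooth with values in $[0,1]$, equal to 1 at $-1$ and to 0 for $y\ge-1/2$. Let $\chi$ be smooth, equal to 1 on $[1,4]$ and supported in $[1/2,5]$. Indexing the objects of stage $k$ by $k$, set
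$$g(y)=g_0(y)+\sum_k\chi(y/\rho_k)f_k(y).$$
For complex $|y|\le6\rho$ we have $|f(y)|\le C(8\rho)^{m-1}$. By Cauchy's estimates, the $j$-th derivative of the corresponding summand is $O_j(\rho^{-j}(8\rho)^{m-1})$, which tends to 0 as $m\to\infty$. Choose $m_k$ so large that the supports are disjoint and the $k$-th summand has $C^k$ norm at most $2^{-k}$. Then $g$ is a $C^\infty$ label function with the required values. □

## 5. A capped BBQ algorithm

By (2), BBQ can fail on a continuous function only if $\|q\|_1$ is unbounded. We therefore constrain this norm, and let the constrained problem determine the queries too. Each round solves one convex quadratic program.

> **Algorithm 1** The capped BBQ selective sampler
>
> **Parameter:** $0<\kappa<1$
>
> **for** $t=1,2,\ldots$ **do**
> 1. Receive $x_t$.
> 2. Let $q$ minimize $V_{x_t}(q)$ subject to $\|q\|_1\le2$, and let $\bar v_t$ be the minimum.
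> 3. Predict $\operatorname{sgn}\big(\sum_iq_iY_i'\big)$.
> 4. If $\bar v_t>t^{-\kappa}$, query $Y_t$ and store $(x_t,Y_t)$.

Weights of bounded $\ell_1$ norm are standard in scattered data approximation (Wendland, 2005). The issue here is how many queries they cost on an arbitrary sequence. We bound this with the power trick used to construct small norming sets (Bloom et al., 2012; Barvinok, 2014), and a splitting argument in the style of Russo & Van Roy (2013). Let
$$\Gamma(U)=\ln^{d+1}(U+16)\,\ln\ln(U+16).$$

**Lemma 4.** *Let $U\ge1$. Suppose $z_1,\ldots,z_M\in X$ and $f_1,\ldots,f_M\in\mathcal H$ satisfy $\|f_j\|^2\le U$, $f_j(z_j)=1$, and $|f_j(z_i)|\le5/8$ for $i<j$. Then $M\le C\Gamma(U)$.*

*Proof.* Assume $M\ge2$ and let $U'=U+16$. By (G2), each $f_j$ is within $1/8$ of $\omega$ times a polynomial of degree $\nu=O(\ln U'/\ln\ln U')$. Rescale this approximation to a function $h_j$ with $h_j(z_j)=1$. Then $|h_j(z_i)|\le6/7$ for $i<j$, and $|h_j|\le2\sqrt U$ on $X$.

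Let $p=\lceil4\ln M\rceil$, and define $w_i=(h_1(z_i)^p,\ldots,h_M(z_i)^p)\in\mathbb R^M$. Each $h_j^p$ is $\omega^p$ times a polynomial of degree at most $\nu p$. So these vectors span a space of dimension at most $(\nu p+1)^d$.

With $\Sigma_j=I+\sum_{i<j}w_iw_i^\top$, Cauchy–Schwarz in the $j$-th coordinate gives
$$w_j^\top\Sigma_j^{-1}w_j\ge\frac1{1+M(6/7)^{2p}}\ge\frac12 .$$
Therefore
$$(3/2)^M\le\det\Sigma_{M+1}\le\big(1+M^2(4U)^p\big)^{(\nu p+1)^d}.$$
This gives $M\le C\nu^d(\ln M)^{d+1}\ln U'$. Hence $\ln M=O(\ln\ln U')$, and substituting back proves the claim. □

**Lemma 5.** *For every $U\ge1$, at most $CU\Gamma(U)$ queried rounds have $\bar v_t>1/U$.*

*Proof.* On such a round, let $h=\phi(x_t)-\sum_iq_i\phi(x_i')$ and $\lambda=\max_i|h(x_i')-q_i|$. Optimality of $q$ over the $\ell_1$ ball gives $\sum_iq_i(h(x_i')-q_i)=2\lambda$. Hence
$$h(x_t)=\|h\|^2+\sum_iq_ih(x_i')=\bar v_t+2\lambda .$$
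The function $f_t=h/(\bar v_t+2\lambda)$ then satisfies
$$f_t(x_t)=1,\qquad\|f_t\|^2\le U,\qquad|f_t(x_i')|\le\tfrac12+|q_i|/\bar v_t.$$
Since $\sum_i(q_i/\bar v_t)^2\le U$, at most $64U$ earlier queries have $|f_t(x_i')|>5/8$.

Color the rounds under consideration in order, giving each a color not used by any of these exceptional predecessors. At most $64U+1$ colors are needed, and Lemma 4 applies to each color class. □

**Theorem 3.** *On every sequence, capped BBQ makes $N_T\le CT^\kappa\Gamma(T)$ queries. Let $g$ be any label function and $0<\varepsilon\le1$. Let $f\in\mathcal H$ satisfy $\|g-f\|_\infty\le\varepsilon/4$, and set $U=(1+\|f\|^2)/\varepsilon^2$. Then, for all $T$,*
$$R_T\le\varepsilon T_\varepsilon+C\varepsilon\big(U^{1/\kappa}+U\,\Gamma(U)\big).$$
*In particular, capped BBQ is consistent on every continuous label function.*

*Proof.* The query bound is Lemma 5 with $U=T^\kappa$.

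For $u\ge1$, a round with no query and $\bar v_t>1/u$ has $t<u^{1/\kappa}$. Together with Lemma 5, this shows that at most $M(u)=u^{1/\kappa}+Cu\Gamma(u)$ rounds in total have $\bar v_t>1/u$.

Rounds with $|\Delta_t|<\varepsilon$ contribute at most $\varepsilon T_\varepsilon$. On any other round, (2) shows that a wrong sign requires $\|f\|\sqrt{\bar v_t}$ plus the absolute value of the noise to be at least $|\Delta_t|/4$. By Markov's inequality for the $p$-th moment, the round contributes at most $C_p\,\varepsilon(U\bar v_t)^{p/2}$, for every $p\ge1$.

Group these rounds by the integer $j$ with $2^j<U\bar v_t\le2^{j+1}$. Since $\bar v_t\le1$, a nonempty group has $2^{-j}U\ge1$, and it contains at most $M(2^{-j}U)$ rounds.

For $j\ge0$, use $M(2^{-j}U)\le2^{-j}M(U)$ and $p=1$. For $j<0$, use $M(2^{-j}U)\le C^{|j|}M(U)$ and a large constant $p$. Both series converge geometrically, with sum $O(\varepsilon M(U))$.

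If $g$ is continuous, a suitable $f$ exists for every $\varepsilon$, so $\limsup_TR_T/T\le\varepsilon$ for every $\varepsilon$. □

The algorithm needs no knowledge of $f$ or $\varepsilon$. When $g\in\mathcal H$, we may take $f=g$. The bound then has the same form as Theorem 1 of Orabona & Cesa-Bianchi (2011), but its second term does not depend on $T$.

## 6. Conclusions

Universality of the Gaussian kernel does not make its RLS-based samplers consistent on continuous label functions. For BBQ the exact requirement on the Hölder scale is $s>(d+1)/2$, and for DGS-Mod even $C^\infty$ is not enough. An $\ell_1$ constraint gives consistency on all continuous functions at a doubly logarithmic cost in queries.

Our counterexamples use very long adversarial sequences, and we make no claim about behavior at practical horizons. We leave open whether BBQ is consistent on all continuous label functions when the instances are i.i.d., and what its threshold is for Matérn kernels.
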